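# Hardness of Approximation for Hypo-Distance Ambiguity Sets in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royset and Wets proposed the hypo-distance as a metric for distribution functions on $\mathbb R^m$ in optimization under stochastic ambiguity, and estimated it by Lévy-type quantities at the cost of a factor $\sqrt m$. We show that for $m\ge2$ every estimate with convex balls loses this factor, and that the loss is also computational. Consider the distance from an empirical distribution to the distributions on a finite scenario set that satisfy given moment constraints, with all points scaled into a cube inside the unit ball. For every fixed $m\ge2$, it is NP-hard to approximate this distance within any constant factor below $\sqrt m$. Linear programming attains $\sqrt m$ for the $\rho$-hypo-distances with $\rho\ge1$, so their threshold is exact. For the integrated hypo-distance, it attains every factor above $e\sqrt m$. Without moment constraints, hardness persists below $\sqrt m$ when $m\le9$ and below $\sqrt m/4$ in general. In particular, the worst-case expectation over a single hypo-distance ball is NP-hard to evaluate already in the plane.

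**Key words.** stochastic ambiguity, hypo-distance, Lévy metric, hardness of approximation, price of robustness

**AMS subject classifications.** 90C15, 90C60, 68Q17, 60B10

## 1. Introduction

A metric that defines ambiguity sets should support an approximation theory, and it should also permit optimization over its balls. Royset and Wets [12] develop the approximation theory for the hypo-distance between distribution functions on $\mathbb R^m$. They prove that it metrizes weak convergence, and they use its balls around empirical distribution functions as ambiguity sets [12, Example 8]. Their Theorem 3.5 bounds the metric by two Lévy-type quantities, obtained by replacing a Euclidean ball with a circumscribed and an inscribed cube. The resulting constraints are linear in the distribution function, but the two cubes differ by a factor $\sqrt m$.

In this paper, we ask how much of this loss a better estimate, or a better algorithm, can recover. For convex estimates the answer is none. Approximating a ball within a smaller factor in the radius can require a number of convex sets that is exponential in the sample size. Moreover, in every fixed dimension $m\ge2$, it is NP-hard to decide whether a ball meets a set given by support and moment constraints, even if the radius may be off by any constant factor below $\sqrt m$.

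The moment constraints are not the source of the difficulty. We show that the ball can encode linear equations by itself, which preserves the factor $\sqrt m$ for $m\le9$. A second construction gives a factor of order $\sqrt m$ in all dimensions. Hence the inner problem of optimization under stochastic ambiguity is NP-hard for a single ball, two uncertain parameters, and a Lipschitz cost.

Other common metrics behave differently. The nearest distribution on a given finite scenario set has a closed form for transportation metrics [8] and solves a linear program for the Kolmogorov metric [10]. The hard part of scenario reduction there is the choice of the scenario set. The star discrepancy is NP-hard to compute when the dimension is part of the input [9], whereas our dimension is fixed. The closest study is by Deride, Royset, and Urrea [6], who solve estimation problems over hypo-distance balls approximately by linear programming. They replace the Euclidean norm of [12] by the max-norm, and our results show that this change matters for computation. We know of no earlier hardness result for hypo-distance balls.

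The reductions start from label cover [1, 11] and borrow two known ideas. Decoding from boundedly many significant labels is standard in promise constraint satisfaction [2, 3]. The use of intersecting families in section 5.2 follows Dinur, Guruswami, Khot, and Regev [7].

Section 2 formulates the problem and states the main results. Section 3 transfers the problem to the integer lattice and treats convex estimates. Sections 4 and 5 prove hardness with and without moment constraints.

## 2. Problem formulation and main results

### 2.1. Hypo-distance

Let cd-fcns$(\mathbb R^m)$ be the set of distribution functions on $\mathbb R^m$. Vector inequalities are componentwise, $e_i$ is the $i$th unit vector, $\mathbf 1=(1,\dots,1)$, and $[n]=\{1,\dots,n\}$. As in [12], we give $\mathbb R^m\times\mathbb R$ the norm $\|(\xi,\xi_0)\|=\max\{\|\xi\|_2,|\xi_0|\}$, put $\operatorname{hypo}F=\{(\xi,\xi_0):\xi_0\le F(\xi)\}$, and define

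$$
d^h_\rho(F,G)=\max_{\|\bar\xi\|\le\rho}\big|\operatorname{dist}(\bar\xi,\operatorname{hypo}F)-\operatorname{dist}(\bar\xi,\operatorname{hypo}G)\big|,\qquad d^h=\int_0^\infty d^h_\rho\,e^{-\rho}\,d\rho .
$$

The quantity $d^h_\infty:=\sup_\rho d^h_\rho$ is the Hausdorff distance between the hypographs. With $F^\eta(\xi):=\max_{\|\zeta\|_2\le\eta}F(\xi+\zeta)$, we have

$$
\operatorname{dist}\big((\xi,\xi_0),\operatorname{hypo}F\big)\le\eta\iff\xi_0\le F^\eta(\xi)+\eta, \tag{1}
$$

and therefore

$$
d^h_\infty(F,G)\le\eta\iff F\le G^\eta+\eta\ \text{ and }\ G\le F^\eta+\eta. \tag{2}
$$

The Lévy distance $d^L(F,G)$ is the least $\eta\ge0$ with $F\le G(\cdot+\eta\mathbf 1)+\eta$ and $G\le F(\cdot+\eta\mathbf 1)+\eta$.

The hypo-distance is not scale invariant, and [12] suggests scaling the data into the unit ball. We use the cube $Q=[0,m^{-1/2}]^m$. In this setting, [12, Theorem 3.5] takes the following form.

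**Proposition 2.1** (Lévy estimates). *On* cd-fcns$(\mathbb R^m)$, *we have $d^h\le d^h_\infty$ and $d^L\le d^h_\infty\le\sqrt m\,d^L$. For distributions carried by $Q$, we also have $d^h_\rho=d^h_\infty$ for all $\rho\ge1$, and $d^h_\infty\le e\,d^h$.*

*Proof.* The first inequality is immediate. The next two follow from (2) and $F(\cdot+\eta\mathbf 1/\sqrt m)\le F^\eta\le F(\cdot+\eta\mathbf 1)$.

Let $F,G$ be carried by $Q$, and let $\eta=d^h_1(F,G)$. For $\xi\in Q$, the point $(\xi,F(\xi))$ has norm at most one, so (1) gives $F(\xi)\le G^\eta(\xi)+\eta$. This extends to all $\xi\ge0$ by truncating the coordinates at $m^{-1/2}$, and it is trivial for other $\xi$. By symmetry, $d^h_\infty\le d^h_1$. Finally, $d^h\ge e^{-1}d^h_1$. ∎

### 2.2. Gap problem

An *instance* consists of the following rational data:

- a list of $N$ sample points, with empirical distribution function $G$;
- a finite scenario set $\Xi\subset\mathbb R^m$ and a radius $r>0$;
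- a possibly empty list of *moment constraints*, that is, linear equations and weak inequalities in the probabilities of the scenarios.

Let $S$ be the set of distribution functions carried by $\Xi$ that satisfy the moment constraints. The instance is *normalized* if the sample and $\Xi$ lie in $Q$. For a metric $d$ and a constant $\gamma\ge1$, the gap problem is

$$
(\mathrm{GP})_\gamma:\quad\text{distinguish}\quad \exists F\in S:\ d(F,G)\le r\quad\text{from}\quad\forall F\in S:\ d(F,G)>\gamma r .
$$

Any algorithm that approximates the distance from $G$ to $S$ within the factor $\gamma$ solves $(\mathrm{GP})_\gamma$. Put

$$
\gamma_m=\max\Big\{\min\{\sqrt m,3\},\ \sqrt{\tfrac13\lfloor(m+2)/5\rfloor}\Big\}.
$$

Then $\gamma_m=\sqrt m$ for $m\le9$. Also $\gamma_m\ge\sqrt m/4$ for all $m$, by the first term when $m\le32$ and by the second otherwise.

**Theorem 2.2** (approximation threshold). *Fix $m\ge2$, $\gamma\ge1$, and $d\in\{d^h,d^h_\infty\}$. On normalized instances, $(\mathrm{GP})_\gamma$ is*

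(i) *solvable in polynomial time if $d=d^h_\infty$ and $\gamma\ge\sqrt m$, or if $d=d^h$ and $\gamma>e\sqrt m$;*

(ii) *NP-hard if $\gamma<\sqrt m$;*

(iii) *NP-hard without moment constraints if $\gamma<\gamma_m$.*

*Parts* (ii) *and* (iii) *hold with $1/r$ bounded by a polynomial in the size of the instance.*

Unless P = NP, the threshold for $d^h_\infty$, and hence for every $d^h_\rho$ with $\rho\ge1$, is thus exactly $\sqrt m$. Two constants remain undetermined. For $d^h$, we locate the threshold only in $[\sqrt m,e\sqrt m]$. For $m\ge10$, we do not know whether (iii) holds up to $\sqrt m$.

*Proof of* (i). The inequality $F\le G(\cdot+\eta\mathbf 1)+\eta$ need only be checked on the product grid generated by the coordinates of the points of $\Xi$. The inequality with $F$ and $G$ exchanged need only be checked on the grid generated by the sample. Hence $\{F\in S:d^L(F,G)\le\eta\}$ is described by at most $|\Xi|^m+N^m$ additional linear inequalities. By Proposition 2.1, it suffices to test this polytope for emptiness. We take $\eta=r$ for $d^h_\infty$, and $\eta=cr$ with a fixed rational $c\in[e,\gamma/\sqrt m]$ for $d^h$. ∎

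The next bound needs no complexity assumption. Convexity refers to pointwise averages, as in [12, Definition 3.1].

**Theorem 2.3** (convex estimates). *Fix $m\ge2$, $1\le\gamma<\sqrt m$, and $d\in\{d^h,d^h_\infty\}$. There is an integer $K$ such that, for every $n\ge1$, some $r>0$ and some empirical distribution function $G$ of $Kn$ points in $Q$ have the following property. Suppose that a union of convex subsets of* cd-fcns$(\mathbb R^m)$ *contains every $F$ carried by $Q$ with $d(F,G)\le r$, and no $F$ with $d(F,G)>\gamma r$. Then it consists of at least $(m/(m-1))^n$ sets.*

In particular, suppose that an estimate $\hat d$ has convex balls and satisfies $\hat d\le d\le\gamma\hat d$ for distributions carried by $Q$. Then $\gamma\ge\sqrt m$.

## 3. Foundations for discrete distributions

### 3.1. Passage to the lattice

For a finite measure $\mu$ with finite support, write

$$
\mu[z]=\mu(\{z':z'\le z\}),\qquad \mu^R[z]=\max_{\|\zeta\|_2\le R}\mu[z+\zeta].
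$$

We call $\mu$ and $\nu$ *$(R,\delta)$-close* if $\mu[z]\le\nu^R[z]+\delta$ and $\nu[z]\le\mu^R[z]+\delta$ for all $z\in\mathbb R^m$.

The following scaling makes both the vertical tolerance in (2) and the weight $e^{-\rho}$ negligible. Fix $\gamma\ge1$, rationals $R_0>0$ and $R>\gamma R_0$, and an integer $K\ge2$ with $e^{2/K}\gamma R_0\le R$. Suppose that we are given $\delta\in(0,1)$, a set $Z\subset\{0,\dots,L_0\}^m$, and a measure $\nu$ on the same grid with integer masses and total mass $n\ge1$.

Put $N=Kn$ and $L=L_0+\lceil R\rceil+1$. Let $1/\tau$ be the least positive integer for which $NR\tau\le\delta$ and $mL\tau\le1/K$. For a measure $\mu$ on the grid with total mass $|\mu|\le N$, define

$$
F_\mu(\tau z)=\frac1N\Big(\mu[z]+(N-|\mu|)\,1_{\{z\ge L\mathbf 1\}}\Big).
$$

Set $G=F_\nu$, $\Xi=\tau(Z\cup\{L\mathbf 1\})$, and $r=\tau R_0$. These data are normalized, and $G$ is empirical with $N$ points. The map $\mu\mapsto F_\mu$ is an affine bijection from the measures on $Z$ of mass at most $N$ onto the distribution functions carried by $\Xi$.

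**Lemma 3.1** (scaling). *Let $\mu$ be a measure on $Z$ with $|\mu|\le N$.*

(i) *If $\mu$ and $\nu$ are $(R_0,0)$-close, then $d^h_\infty(F_\mu,G)\le r$.*

(ii) *If $d^h(F_\mu,G)\le\gamma r$, then $\mu$ and $\nu$ are $(R,\delta)$-close.*

*Proof.* In (i), $|\mu|=n$, so $F_\mu$ and $G$ have the same atom at $\tau L\mathbf 1$. The maximizing shifts $\zeta$ can be taken nonnegative, so adding this common atom preserves closeness. Now apply (2).

For (ii), let $\rho=2/K$. Since $d^h_\rho$ is nondecreasing in $\rho$,

$$
d^h_\rho(F_\mu,G)\le e^\rho\gamma r\le R\tau .
$$

By truncating coordinates, it suffices to check closeness at $z\in[0,L_0]^m$. For such $z$, the points $(\tau z,\nu[z]/N)\in\operatorname{hypo}G$ and $(\tau z,\min\{\mu[z]/N,\rho\})\in\operatorname{hypo}F_\mu$ have norm at most $\rho$. No point within distance $R$ of $z$ dominates $L\mathbf 1$. Therefore (1) gives

$$
\nu[z]\le\mu^R[z]+\delta,\qquad\min\{\mu[z],2n\}\le\nu^R[z]+\delta .
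$$

The last right-hand side is below $2n$, so the minimum equals $\mu[z]$. ∎

Since $d^h\le d^h_\infty$, the lemma handles both metrics at once. The construction takes polynomial time, and $1/r$ is polynomially bounded, whenever $n$, $L_0$, and $1/\delta$ are polynomially bounded.

### 3.2. Nonconvexity

The factor $\sqrt m$ has a simple origin. An atom can be moved by one unit along any single axis at cost one. If it is split among all $m$ axes, then a shift that recovers all of its mass has length at least $\sqrt m$.

For $\beta\in[n]$, let $\nu$ have unit mass at $a_\beta=(m+2)\beta\mathbf 1$, and let $Z=\{a_\beta+e_i:\beta\in[n],\,i\in[m]\}$. Given probability vectors $p^\beta\in\mathbb R^m$, called *blocks*, let $\mu_p$ have mass $p^\beta_i$ at $a_\beta+e_i$.

**Lemma 3.2** (splitting an atom). *If every block is a unit vector, then $\mu_p$ and $\nu$ are $(1,0)$-close. If $\mu_p$ and $\nu$ are $(R,\delta)$-close with $R<\sqrt m$, then $\min_ip^\beta_i\le\delta$ for every $\beta$.*

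*Proof.* Always $\mu_p[z]\le\nu[z]$. Suppose that the blocks are unit vectors and that $\nu[z]>0$. Let $\beta$ be largest with $a_\beta\le z$, and let $p^\beta=e_i$. Then $\mu_p[z+e_i]\ge\beta=\nu[z]$.

For the second claim, every $\zeta$ with $\|\zeta\|_2\le R$ has a coordinate $\zeta_i<1$. Then $\mu_p[a_\beta+\zeta]\le\beta-p_i^\beta$, while $\nu[a_\beta]=\beta$. ∎

*Proof of Theorem* 2.3. Apply Lemma 3.1 with $R_0=1$, $\gamma<R<\sqrt m$, and $\delta=1/(2m)$. The $m^n$ choices of unit vectors give distribution functions within distance $r$ of $G$.

Suppose that one of the convex sets contains $m$ of these with pairwise different choices in the same block. Then it contains their average, in which that block is uniform. By Lemmas 3.1 and 3.2, the average is farther than $\gamma r$ from $G$, a contradiction. Each convex set therefore misses a direction in every block, and it contains at most $(m-1)^n$ of the $m^n$ functions. ∎

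## 4. Hardness under moment constraints

A *label cover instance* consists of a simple bipartite graph with sides $U,V$ and no isolated vertices, an alphabet $[q]$, and a map $\pi_{uv}:[q]\to[q]$ for every edge $uv$. A labeling $(\sigma_w)_{w\in U\cup V}$ satisfies the edge $uv$ if $\pi_{uv}(\sigma_u)=\sigma_v$. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

**Proposition 4.1** (label cover [1, 11]). *For every $\varepsilon\in(0,1)$ there is a $q$ such that it is NP-hard to distinguish instances of value one from instances of value less than $\varepsilon$.*

Given an instance, we introduce unknowns $y_{w\sigma}\ge0$ for $w\in U\cup V$ and $\sigma\in[q]$. We also introduce a block $p^\beta$ for each pair $\beta=(w,\chi)$, where $\chi:[q]\to[m]$. Consider the equations

$$
\begin{aligned}
\textstyle\sum_\sigma y_{w\sigma}&=1&&\text{for all }w,\\
y_{v\sigma'}+\textstyle\sum_{\sigma:\,\pi_{uv}(\sigma)\ne\sigma'}y_{u\sigma}&=1&&\text{for all edges }uv\text{ and }\sigma'\in[q],\\
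p^\beta_i+\textstyle\sum_{\sigma:\,\chi(\sigma)\ne i}y_{w\sigma}&=1&&\text{for all }\beta=(w,\chi)\text{ and }i=2,\dots,m.
\end{aligned}\tag{3}
$$

For fixed $m$ and $q$, the system has polynomial size. Every equation has at most $q+1$ terms. Each $p_i^\beta$ with $i\ge2$ occurs in exactly one equation, and $p^\beta_1$ occurs in none. Put $\kappa=1/((2m+5)q)$.

**Lemma 4.2** (a block must split). *If the value is one, then* (3) *has a zero-one solution. If the value is less than $1/m$, then every $(y,p)$ that satisfies each equation in* (3) *within $\kappa$ has a block with $\min_ip_i^\beta>\kappa$.*

*Proof.* Given a labeling that satisfies all edges, let $y_{w\sigma}=1$ exactly when $\sigma=\sigma_w$, and let $p^{(w,\chi)}=e_{\chi(\sigma_w)}$.

For the second claim, choose for each $u\in U$ a label $\sigma_u$ with $y_{u\sigma_u}\ge1/q-\kappa$. The first two lines of (3) give

$$
y_{v,\pi_{uv}(\sigma_u)}\ge1/q-3\kappa\qquad\text{for every edge }uv .
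$$

Some $v$ receives $m$ distinct labels $\pi_{uv}(\sigma_u)$ from its neighbors. Otherwise, giving each $v$ its most frequent received label would satisfy at least a fraction $1/(m-1)$ of the edges.

Let $\chi$ map these $m$ labels onto $[m]$, let $\beta=(v,\chi)$, and put $Y_i=\sum_{\chi(\sigma)=i}y_{v\sigma}\ge1/q-3\kappa$. The first and third lines of (3) give $|p_i^\beta-Y_i|\le2\kappa$ for $i\ge2$. Since $p^\beta$ is a probability vector, $|p_1^\beta-Y_1|\le(2m-1)\kappa$. Thus $p_i^\beta\ge1/q-(2m+2)\kappa=3\kappa$ for all $i$. ∎

*Proof of Theorem* 2.2(ii). Use the configuration of section 3.2, with one atom of $\nu$ for each block. Let $\chi_\sigma$ equal $1$ at $\sigma$ and $2$ elsewhere. The moment constraints require every $p^\beta$ to be a probability vector, and they impose (3) with $y_{w\sigma}$ replaced by $p_1^{(w,\chi_\sigma)}$. The zero-one solution above respects this substitution.

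Apply Lemma 3.1 with $R_0=1$, $\gamma<R<\sqrt m$, and $\delta=\kappa$. If the value is one, then Lemma 3.2 yields $F\in S$ with $d^h_\infty(F,G)\le r$. If the value is less than $1/m$, then Lemmas 3.2 and 4.2 show that $d^h(F,G)>\gamma r$ for all $F\in S$. ∎

## 5. Hardness without moment constraints

We now have only $\nu$ and $Z$ at our disposal. The two terms in $\gamma_m$ come from different constructions.

### 5.1. Encoding equations in the ball

Fix $1\le\gamma<R<\min\{\sqrt m,3\}$ and $R_0=1$. We construct $\nu$ and $Z$ so that closeness to $\nu$ enforces (3).

**Rows and slacks.** We call the first coordinate of a point its *column* and write $\langle t,j\rangle=(t,5j,\dots,5j)$. The configuration consists of *rows* $j=1,\dots,J$. Row $j$ has:

- a positive integer weight $\omega_j$;
- a *source* $\langle a,j\rangle$ with $a$ even;
- one or more *targets* in odd columns $b$, each either of the form $\langle b,j\rangle$ or *raised*, that is, of the form $\langle b,j\rangle+e_i$ with $i\ge2$.

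The measure $\nu$ puts mass $\omega_j$ at the source of row $j$, and $Z$ is the set of all targets. A final translation makes the columns nonnegative. We will ensure the following property.

(P) If a row has raised targets, then neither these targets nor any point of an earlier row lies in a column to the right of its source.

For a measure $\mu$ on $Z$ and an integer $t$, let $\mu_j(t)$ be its mass in rows at most $j$ and columns at most $t$. Define $\nu_j(t)$ likewise, and define the *slack*

$$
s_j(t)=(-1)^t\big(\nu_j(t)-\mu_j(t)\big).
$$

We call $\mu$ *balanced* if its mass in row $j$ equals $\omega_j$ for every $j$.

**Lemma 5.1** (closeness and slack).

(i) *If $\mu$ and $\nu$ are $(R,\delta)$-close, then all slacks are at least $-\delta$.*

(ii) *Suppose that* (P) *holds, that $\mu$ is balanced and uses one target in each row, and that all slacks are nonnegative. Then $\mu$ and $\nu$ are $(1,0)$-close.*

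*Proof.* For (i), let $z=(t-1,5j+1,\dots,5j+1)$. Since $R<3$, a shift of length $R$ reaches neither row $j+1$ nor column $t+2$. If $t$ is odd, parity gives $\nu[z]=\nu_j(t)$ and $\mu^R[z]\le\mu_j(t)$. If $t$ is even, the same holds with $\mu$ and $\nu$ exchanged.

For (ii), one of $t,t+1$ is odd and the other is even, so

$$
\nu_j(t)\le\mu_j(t+1),\qquad\mu_j(t)\le\nu_j(t+1)\qquad\text{for all }j,t .
$$

It suffices to consider integer points $z$. Let $t=z_1$, and let $j$ be the last row with $5j\le\min_{i\ge2}z_i$. If there is none, then $\mu[z]=\nu[z]=0$. Otherwise

$$
\mu[z]\le\mu_j(t)\le\nu_j(t+1)=\nu[z+e_1].
$$

If the target used in row $j$ is not raised, then likewise $\nu[z]\le\mu[z+e_1]$. Suppose that it is raised in direction $i$, and let $a$ be the source column. If $t<a$, then $\nu[z]=\nu_{j-1}(t)\le\mu_{j-1}(t+1)\le\mu[z+e_1]$. If $t\ge a$, then (P) gives $\mu[z+e_i]\ge\omega_1+\dots+\omega_j=\nu[z]$. ∎

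For balanced $\mu$, the slack is a sum of contributions from the rows so far. A mass $\theta$ sent from a source in column $a$ to a target in column $b$ contributes

$$
\theta,\,-\theta,\,\theta,\dots,\theta\qquad\text{at}\quad t=\min\{a,b\},\dots,\max\{a,b\}-1, \tag{4}
$$

and nothing elsewhere. This gives two tools.

- A *pad* of weight $\omega$ at $t$ is a row with one target, whose two columns are $t$ and $t+1$. It adds $\omega$ to the slack at $t$.
- A *probe* of weight $\omega$ at $t$ is a row with one target and columns $t-1$ and $t+2$, followed by a pad of weight $\omega$ at $t$. It adds $\omega$ to the slacks at $t\pm1$, and it lowers the slack at $t$ by $\omega$ for one row only.

**Construction.** Number the equations in (3) by $h=1,\dots,H$, and put $b_h=-10h-1$ for $0\le h\le H$. The unknowns are represented by *main rows* $\lambda=1,\dots,\Lambda$. Main row $\lambda$ has weight one, source column $10\lambda$, and an unraised *default target* in column $10\lambda+1$. It also has *left targets*, as follows.

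- A block $p^\beta$ has one main row. For $i=2,\dots,m$, this row has a left target raised in direction $i$. That target lies in column $b_h$, where $h$ is the equation containing $p_i^\beta$.
- An unknown $y_{w\sigma}$ that occurs in $f$ equations has $2f$ consecutive main rows, called its *copies*. Each has one unraised left target. The odd-numbered copies use the columns $b_h$ of these $f$ equations, one each. The even-numbered copies use column $b_0$.

Let $M=\Lambda+H+1$. To *test the value $c$ at position $i$* means to append a probe of weight $M-c$ at $10i+4$ and a probe of weight $M+c$ at $10i+7$. For $\lambda=1,\dots,\Lambda$ in turn, we append rows as follows.

1. Append a pad of weight $M$ at every integer $t\in[b_H,10\lambda-1]$ that has not yet received one in this step.
2. Append main row $\lambda$.
3. If main rows $\lambda-1$ and $\lambda$ are copies of the same unknown, test the value $1$ at position $\lambda-2$.

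Finally, for $h=1,\dots,H$, we test the value $H-h+1$ at position $-h$. Property (P) holds, and no position is tested twice. The number of rows, the weights, and the coordinates are polynomially bounded.

**Effect of the tests.** Let $\mu$ be balanced. At a given stage, let $g(t)\in[0,\Lambda]$ be the mass that the main rows so far have sent from columns greater than $t$ to columns at most $t$. By (4), this mass contributes $-(-1)^tg(t)$ to the slack at $t$. It is nonzero only after $t$ has received its pad of weight $M>\Lambda$.

The default targets contribute nonnegative amounts, and only at $t\equiv0\pmod{10}$. The lasting contributions of probes are also nonnegative, and they occur only at $t\equiv3,5,6,8\pmod{10}$. A slack can therefore be negative only at the first row of a probe, and only at the probed $t$. In a test of the value $c$ at position $i$, these two slacks are

$$
c-g(10i+4)\qquad\text{and}\qquad g(10i+7)-c. \tag{5}
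$$

The two values of $g$ in (5) coincide. In step 3 they equal $\theta_{\lambda-1}+\theta_\lambda$, where $\theta_\lambda$ is the mass that main row $\lambda$ sends left. In the final test at position $-h$ they equal $c_h+\dots+c_H$, where $c_h$ is the mass that main rows send to column $b_h$.

*Proof of Theorem* 2.2(iii) *for $\gamma<\min\{\sqrt m,3\}$.* Suppose first that (3) has a zero-one solution. Each block row sends $p_1^\beta$ to its default target and $p_i^\beta$ to its left target raised in direction $i$. Odd-numbered copies of $y_{w\sigma}$ send $y_{w\sigma}$ left, and even-numbered copies send $1-y_{w\sigma}$ left. The remaining mass of a copy goes to its default target. Then all quantities in (5) vanish, and the resulting balanced measure is $(1,0)$-close to $\nu$ by Lemma 5.1(ii).

For the converse, put

$$
\delta'=\frac{\kappa}{2+(q+1)\Lambda},\qquad\delta=\frac{\delta'}{2J+1},
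$$

and suppose that some measure on $Z$ is $(R,\delta)$-close to $\nu$. Lemma 5.1(i) at two large consecutive values of $t$ shows that its mass in each row $j$ is within $2\delta$ of $\omega_j$. Rescaling each row gives a balanced measure $\mu$ that is $(R,\delta')$-close to $\nu$.

By Lemma 5.1(i) and (5), we have $|\theta_{\lambda-1}+\theta_\lambda-1|\le\delta'$ for consecutive copies, and $|c_h-1|\le2\delta'$ for $h=1,\dots,H$. Let $y_{w\sigma}$ be the mass sent left by its first copy, and read the blocks from their rows. Every odd-numbered copy sends left a mass within $\Lambda\delta'$ of $y_{w\sigma}$. Hence $(y,p)$ satisfies (3) within $\kappa$.

Now let $z$ be the source of the row $j$ that represents a block $p^\beta$. By (P), $\nu[z]=\omega_1+\dots+\omega_j$. The target carrying $p_i^\beta$ has $i$th coordinate $z_i+1$. Every $\zeta$ with $\|\zeta\|_2\le R<\sqrt m$ has some $\zeta_i<1$, and then $\mu[z+\zeta]\le\nu[z]-p_i^\beta$. Thus $\min_ip_i^\beta\le\delta'\le\kappa$ for every block. By Lemma 4.2, the label cover value is at least $1/m$. Lemma 3.1 and Proposition 4.1 complete the proof. ∎

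### 5.2. High dimensions

The preceding encoding needs $R<3$. For larger factors we use a constraint problem in which each variable may receive a list of values. Such problems are studied in [4]. Here we need domains whose size is linear in the size of the lists.

Fix $k\ge1$, and let $D_1=D_2=[2k+1]$ and $D_3=[k+1]$. A *triple system* has variables of three sorts, and the variables of sort $s$ range over $D_s$. A constraint names one variable of each sort and a nonempty set of allowed triples of values. Different constraints name different triples of variables. The system is *$k$-satisfiable* if each variable can be given a list of at most $k$ values so that every constraint has an allowed triple drawn from the lists.

We use a known bound of Frankl's random-walk type (see [13]). The appendix contains a proof.

**Lemma 5.2** (cross-intersecting families). *Let $\mathbb P$ be the law of a random subset of $[q]$ that contains each element independently with probability $p\in(0,1/2)$. Let $t\ge0$ be an integer. If $|A\cap B|\ge t$ for all $A\in\mathcal A$ and $B\in\mathcal B$, then $\mathbb P(\mathcal A)\,\mathbb P(\mathcal B)\le(p/(1-p))^{2t}$.*

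**Lemma 5.3** (lists). *For every $k\ge1$ there is a $q$ such that it is NP-hard to distinguish satisfiable triple systems from those that are not $k$-satisfiable, even with at most $q$ allowed triples per constraint.*

*Proof.* Take a label cover instance from Proposition 4.1 with $\varepsilon=1/(4k^5)$. The variables of sort $s$ are $(s,w,x)$ with $x\in D_s^{\,q}$, where $w\in U$ for $s=1,2$ and $w\in V$ for $s=3$. For every edge $uv$ and all $x,x',x''$, we constrain $(1,u,x)$, $(2,u,x')$, $(3,v,x'')$ to the triples

$$
\big(x_\sigma,\ x'_\sigma,\ x''_{\pi_{uv}(\sigma)}\big),\qquad\sigma\in[q].
$$

A labeling that satisfies all edges gives the solution $(s,w,x)\mapsto x_{\sigma_w}$.

Conversely, suppose that suitable lists exist, and enlarge them to size exactly $k$. Let $A(s,w,x)$ be the set of $\sigma$ for which $x_\sigma$ is on the list of $(s,w,x)$. Then

$$
\pi_{uv}\big(A(1,u,x)\cap A(2,u,x')\big)\cap A(3,v,x'')\ne\emptyset \tag{6}
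$$

for every edge $uv$ and all $x,x',x''$.

Fix $u$ and $s\in\{1,2\}$. There are $\binom{2k+1}{k}\le4^k$ possible lists, so one list $\mathcal L$ is used by at least a fraction $4^{-k}$ of the vectors $x$. For uniform $x$, the set $\{\sigma:x_\sigma\in\mathcal L\}$ has law $\mathbb P$ with $p=k/(2k+1)$. The family $\{A(s,u,x)\}_x$ therefore has probability at least $4^{-k}$.

Let $I_u=A(1,u,x)\cap A(2,u,x')$ have the smallest possible size $t$. Lemma 5.2 gives

$$
16^{-k}\le\Big(\frac{k}{k+1}\Big)^{2t}\le4^{-t/k},
$$

so $|I_u|\le2k^2$. By (6), $I_u$ is nonempty.

Now fix $v$. Among the sets $\pi_{uv}(I_u)$, no $k+1$ are pairwise disjoint. Otherwise, let $x''$ equal $i$ on the $i$th of them. By (6), the list of $(3,v,x'')$ would contain all $k+1$ values. The union $I_v$ of a maximal disjoint subfamily thus has at most $2k^3$ elements and meets every $\pi_{uv}(I_u)$.

Choose the labels independently and uniformly from the sets $I_w$. Each edge is then satisfied with probability at least $1/(4k^5)$, so the value is at least $\varepsilon$. ∎

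*Completion of the proof of Theorem* 2.2(iii). Let $k=\lfloor(m-3)/5\rfloor$. It remains to treat $3\le\gamma<\sqrt{(k+1)/3}$. Choose rationals $R_0\ge\sqrt3$ and $R$ with $\gamma R_0<R<\sqrt{k+1}$. Take a triple system from Lemma 5.3, and put $\delta=1/(11q)$.

Index $5k+3\le m$ of the coordinates by the pairs $(s,i)$ with $i\in D_s$. For $\alpha\in\mathbb Z^3$, let $z(\alpha)$ have coordinate $(m+2)\alpha_s$ at each $(s,i)$ and zero elsewhere. Number the variables of each sort by positive integers, so that each constraint is identified by a triple $\alpha$. The measure $\nu$ has unit mass at $z(\alpha)$ for each constraint $\alpha$. The set $Z$ consists of the targets

$$
z(\alpha)+e_{(1,i_1)}+e_{(2,i_2)}+e_{(3,i_3)},\qquad(i_1,i_2,i_3)\text{ allowed by the constraint }\alpha .
$$

Suppose that the system has a solution. Let $\mu$ put unit mass on the target that the solution selects in each constraint. Clearly $\mu[z]\le\nu[z]$. Given $z$, let $\alpha_s$ be the largest integer with $(m+2)\alpha_s\le\min_iz_{(s,i)}$. Let $i_s$ be the value of the variable of sort $s$ with number $\alpha_s$, and choose $i_s$ arbitrarily if there is no such variable. Put $\zeta=\sum_se_{(s,i_s)}$.

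Consider a constraint $\alpha'$ with $z(\alpha')\le z$. For each $s$, either $\alpha'_s<\alpha_s$, or the constraint involves the variable just described. In both cases, the coordinates $(s,i)$ of its selected target are at most those of $z+\zeta$. Hence $\nu[z]\le\mu[z+\zeta]$. Since $\|\zeta\|_2=\sqrt3$, the measures are $(R_0,0)$-close.

Conversely, let $\mu$ be a measure on $Z$ that is $(R,\delta)$-close to $\nu$. For $\alpha\in\mathbb Z^3$, let $\bar\nu(\alpha)$ be the number of constraints $\alpha'\le\alpha$, and let $\bar\mu(\alpha)$ be the mass of their targets. Since $1+R<m+2$, closeness at $z(\alpha)+\mathbf 1$ gives

$$
|\bar\mu(\alpha)-\bar\nu(\alpha)|\le\delta .
$$

By inclusion–exclusion, the targets of each constraint have total mass at least $1-8\delta$. We can therefore select in each constraint a target of mass at least $(1-8\delta)/q\ge3\delta$. Give each variable the list of values that it takes in the selected targets.

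Suppose that some variable of sort $s$ has at least $k+1$ values on its list. Let $\alpha_s$ be its number, and let the other two entries of $\alpha$ exceed all variable numbers. Every $\zeta$ with $\|\zeta\|_2\le R<\sqrt{k+1}$ has $\zeta_{(s,i)}<1$ for some $i$ on the list. The point $z(\alpha)+\zeta$ then fails to dominate a selected target counted in $\bar\mu(\alpha)$, so

$$
\mu[z(\alpha)+\zeta]\le\bar\mu(\alpha)-3\delta\le\nu[z(\alpha)]-2\delta .
$$

This contradicts closeness. The system is thus $k$-satisfiable, and Lemmas 3.1 and 5.3 complete the proof. ∎

### 5.3. Worst-case expectations and the role of scaling

We first return to the ambiguity sets of [12, Example 8], which carry no restriction on the support. For an empirical distribution function $G$ and a finite set $\Xi$, define

$$
\psi(\xi)=\max\{0,1-\operatorname{dist}(\xi,\Xi)\},\qquad W(r)=\sup\Big\{\int\psi\,dF:\ F\in\text{cd-fcns}(\mathbb R^m),\ d^h(F,G)\le r\Big\}.
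$$

The cost $\psi$ is bounded and 1-Lipschitz, and $W(r)-W(0)$ is the price of robustness.

**Corollary 5.4** (worst-case expectation). *Fix $m\ge2$ and $1\le\gamma<\gamma_m$. There is a $c>0$ such that it is NP-hard to distinguish $W(r)=1$ from $W(\gamma r)\le1-cr^2$. This holds even when the sample and $\Xi$ lie in $Q$ and $1/r$ is polynomially bounded.*

*Proof.* Fix $\gamma'\in(\gamma,\gamma_m)$, and take the instances constructed for Theorem 2.2(iii) with factor $\gamma'$. They have $r<1$. If some $F$ carried by $\Xi$ has $d^h(F,G)\le r$, then $W(r)=1$.

Put $\varepsilon=(\gamma'-\gamma)r/\sqrt m<1$. Suppose that $d^h(F,G)\le\gamma r$ and $\int\psi\,dF>1-\varepsilon^2$. By Markov's inequality, the points at distance at least $\varepsilon$ from $\Xi$ have probability less than $\varepsilon$. Moving every point to a nearest point of $\Xi$ thus gives $F'$ carried by $\Xi$ with $d^L(F,F')\le\varepsilon$. By Proposition 2.1, $d^h(F',G)\le\gamma'r$. We may therefore take $c=(\gamma'-\gamma)^2/m$. ∎

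Normalization cannot be dropped from the positive result for $d^h$. When the data are spread out, the integral over $\rho$ counts the regions in which two distributions differ. The next result uses moment constraints and an exponentially small radius.

**Proposition 5.5** (unnormalized data). *For $m=1$, $d=d^h$, and every constant $\gamma\ge1$, the problem $(\mathrm{GP})_\gamma$ is NP-hard on instances that need not be normalized.*

*Proof.* Let the sets $C_1,\dots,C_n$ cover a finite ground set, and let $\mathrm{opt}$ be the size of a smallest subcover. Given an integer $s$, it is NP-hard to distinguish $\mathrm{opt}\le s$ from $\mathrm{opt}>10\gamma s$ [5].

Put $\varepsilon=3^{-n}/(2n^2)$, and choose rationals $r_j\in[\varepsilon e^j,2\varepsilon e^j]$ of polynomial bit length. Then $r_j<1/n^2$. The sample is $\{-j-r_j:j\in[n]\}$, and $\Xi$ consists of the sample and the points $-j$. The moment constraints require mass $1/n$ on each pair $\{-j-r_j,-j\}$. Writing $y_j/n$ for the mass at $-j$, they also require $\sum_{j:\,x\in C_j}y_j\ge1$ for every ground element $x$.

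Let $y$ be the indicator of a cover $I$. By (1), $d^h_\rho(F,G)$ depends only on the restrictions of $F$ and $G$ to $[-\rho,\infty)$. Hence $d^h_\rho(F,G)\le\sum_{j\in I,\,j<\rho}r_j$, and

$$
d^h(F,G)\le\sum_{j\in I}r_je^{-j}\le2\varepsilon|I| .
$$

Conversely, for any $F\in S$, the set $I=\{j:y_j\ge1/n\}$ is a cover. Let $j\in I$ and $\xi=-j-r_j$. The point $(\xi,G(\xi))$ has norm at most $j+1$. By (1), its distance to $\operatorname{hypo}F$ is at least $r_j$. Integrating over the intervals $[j+1,j+2]$ gives

$$
d^h(F,G)\ge(e^{-1}-e^{-2})\,\varepsilon|I|\ge\varepsilon\,\mathrm{opt}/5 .
$$

It remains to take $r=2\varepsilon s$. ∎

## Appendix. Proof of Lemma 5.2

Put $\theta=(p/(1-p))^2$, and use induction on $q$. The claim is trivial if $t=0$ or if a family is empty, which covers $q=0$. Otherwise, we may assume that both families are closed under taking supersets.

Let $a_0$ and $a_1$ be the conditional probabilities of $\mathcal A$ given that the last element is absent and present, respectively. Define $b_0$ and $b_1$ likewise. Then $a_0\le a_1$, $b_0\le b_1$, and $a_1,b_1>0$. By induction,

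$$
a_0b_1\le\theta^t,\qquad a_1b_0\le\theta^t,\qquad a_1b_1\le\theta^{t-1}.
$$

With $c=\max\{a_0/a_1,\,b_0/b_1,\,\theta\}\in[\theta,1]$, these inequalities give $a_1b_1\le\theta^t/c$. Therefore

$$
\mathbb P(\mathcal A)\,\mathbb P(\mathcal B)\le a_1b_1\big(p+(1-p)c\big)^2\le\theta^t\,\frac{(p+(1-p)c)^2}{c}.
$$

The last fraction is convex in $c$ and equals one at $c=\theta$ and at $c=1$. It is therefore at most one. ∎

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998), pp. 501–555.

[2] P. Austrin, V. Guruswami, and J. Håstad, *$(2+\varepsilon)$-Sat is NP-hard*, SIAM J. Comput., 46 (2017), pp. 1554–1573.

[3] L. Barto, J. Bulín, A. Krokhin, and J. Opršal, *Algebraic approach to promise constraint satisfaction*, J. ACM, 68 (2021); arXiv:1811.00970.

[4] L. Barto and M. Kozik, *Combinatorial gap theorem and reductions between promise CSPs*, in Proceedings of SODA, 2022; arXiv:2107.09423.

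[5] M. Bellare, S. Goldwasser, C. Lund, and A. Russell, *Efficient probabilistically checkable proofs and applications to approximation*, in Proceedings of STOC, 1993, pp. 294–304.

[6] J. Deride, J. O. Royset, and F. Urrea, *A variational approach to a cumulative distribution function estimation problem under stochastic ambiguity*, arXiv:2309.00070.

[7] I. Dinur, V. Guruswami, S. Khot, and O. Regev, *A new multilayered PCP and the hardness of hypergraph vertex cover*, SIAM J. Comput., 34 (2005), pp. 1129–1146.

[8] J. Dupačová, N. Gröwe-Kuska, and W. Römisch, *Scenario reduction in stochastic programming: An approach using probability metrics*, Math. Program., 95 (2003), pp. 493–511.

[9] M. Gnewuch, A. Srivastav, and C. Winzen, *Finding optimal volume subintervals with $k$ points and calculating the star discrepancy are NP-hard problems*, J. Complexity, 25 (2009), pp. 115–127.

[10] R. Henrion, C. Küchler, and W. Römisch, *Scenario reduction in stochastic programming with respect to discrepancy distances*, Comput. Optim. Appl., 43 (2009), pp. 67–93.

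[11] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998), pp. 763–803.

[12] J. O. Royset and R. J-B Wets, *Variational theory for optimization under stochastic ambiguity*, SIAM J. Optim., 27 (2017), pp. 1118–1149.

[13] N. Tokushige, *On cross $t$-intersecting families of sets*, J. Combin. Theory Ser. A, 117 (2010), pp. 1167–1177.
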